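# MIACE Attainment for Positive Cascades with Pure Delay: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIACE criterion is a Euclidean norm, with effort weight $\alpha>0$, of the absolute areas of the tracking error and the centered command after a step. Consider a cascade of stable real lags with a known pure delay. Let $S$ be the sum of its time constants and delay, in units of the slowest lag. Tomov (2026) proved a lower bound for MIACE, showed that every attaining output is monotone, and showed that the bound is attained exactly when $\alpha>S-1$. For small delays he also constructed attaining rational controllers of the same order as the plant. We give a shorter proof of these statements. One Laplace-transform inequality yields monotonicity and necessity. One bound on a logarithmic derivative yields the signal signs and internal stability for every plant order. The same bound shows that a rational controller, of order depending on the data, attains the MIACE bound whenever $\alpha>S-1$. All results assume exactly known plant parameters and nonimpulsive commands.

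## 1. Introduction

A chain of lags can be hurried toward a new setpoint by holding its input above the final value for a while. The surplus is stored, and the slowest lag releases it last. If too much is supplied, or if it arrives too late, the output passes its target. This limits how much tracking error can be removed by extra effort.

Tomov (2026) studies this exchange for his Module of Integral Absolute Complex Error (MIACE). His central result, developed in Sections 7 and 8 of that paper, describes the lower bound and its attainment for positive cascades with delay. It is collected below as Theorem 1(a)–(d). We know of no proof other than the original one. The present proof changes it in three places.

- Monotonicity and necessity were obtained from a crossing induction along the cascade, partial-fraction asymptotics, and Fatou's lemma. Here both follow from the Laplace transform of the inequality $y\le1$ (Lemma 2).
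- Positivity and stability of the rational loop were obtained from exponentially weighted Neumann series, with different arguments for odd and even order. Here one estimate treats kernels of arbitrary sign (Lemma 3).
- The controller was obtained from confluent Hermite interpolation, residues, and a simplex integral. Here it comes from one integration by parts per lag (Section 6.1).

Because Lemma 3 permits sign changes, the delay kernel can also be approximated by exponentials without losing exact attainment. This gives Theorem 1(e). The original construction for that range of delays needs a delay block inside the controller.

The area identity, the first-state formula (6), and the controllers in parts (c) and (d) are Tomov's. Internal model control is due to García and Morari (1982). Proving positivity through the logarithmic derivative is a classical method for equations with memory (Győri and Ladas, 1991, Ch. 3; Berezansky et al., 2008, Theorem 1), and Tomov uses a related ratio estimate at even order. Finite-memory kernels are standard in delay compensation (Manitius and Olbrot, 1979), as is their rational approximation (Partington and Mäkilä, 2005; Lu et al., 2010). For monotone tracking under other objectives, see Darbha (2003), Taghavian (2025), and Gülgönül (2026).

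## 2. Plant, normalization, and the attainment theorem

Consider the plant

$$
P(p)=\mathrm e^{-\delta p}H(p),\qquad \delta\ge0,\qquad \mu=-H'(0),\qquad S=\mu+\delta, \tag{1}
$$

where $H$ is real, rational, stable, and strictly proper, with $H(0)=1$. It is a *positive cascade* of order $N\ge1$ if $H=1/A$, where

$$
A(p)=(1+p)B(p),\qquad B(p)=\prod_{j=2}^N(1+\sigma_jp),\qquad 0<\sigma_j\le1 .
$$

Time is then measured in units of the slowest lag, and $\mu=1+\sum_{j\ge2}\sigma_j$.

The plant starts from rest, with zero command prehistory, and the reference is a unit step. Write $w$ for the command and $y$ for the output, and put $e=1-y$ and $v=w-1$. A command is *admissible* if $v\in L^1(0,\infty)$. Integrals without limits run over $(0,\infty)$, a hat denotes the Laplace transform, $*$ denotes causal convolution, and $z_\pm=\max\{\pm z,0\}$. For $\alpha>0$ define

$$
A_e=\int|e|,\qquad A_u=\int|v|,\qquad \mathcal M_\alpha=\sqrt{A_e^2+\alpha A_u^2},
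$$

$$
\mathcal N=\int(e_-+v_-),\qquad m_\alpha=\sqrt{\frac{\alpha}{1+\alpha}},\qquad U=\frac S{1+\alpha}.
$$

A controller $C$ acts on the error, so $\widehat w=C\widehat e$. *Stabilizing* means that the loop is internally exponentially stable. The *order* of a rational controller is its McMillan degree.

**Theorem 1 (Lower bound, shape, and attainment).** *Let $\alpha>0$.*

*(a) For a plant (1) with $S>0$, every admissible command satisfies*

$$
\boxed{\mathcal M_\alpha^2-S^2m_\alpha^2=4m_\alpha^2\,\mathcal N(S+\mathcal N)+\frac{(A_e-\alpha A_u)^2}{1+\alpha}.} \tag{2}
$$

*Hence $\mathcal M_\alpha\ge Sm_\alpha$. Equality holds exactly when $e,v\ge0$ almost everywhere and $A_e=\alpha A_u$. The areas are then $A_e=\alpha U$ and $A_u=U$.*

*In the remaining parts the plant is a positive cascade.*

*(b) Every output attaining the bound is nondecreasing from zero to one.*

*(c) An admissible command attains the bound if and only if $\alpha>S-1$. In that case, with $a=1-U$, the controller*

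$$
C(p)=\frac{A(p)}{(1+ap)B(p)-\mathrm e^{-\delta p}} \tag{3}
$$

*has a stabilizing internal-model realization and attains the bound. Its reference-to-output transfer function is $\mathrm e^{-\delta p}/[(1+ap)B]$, and its command peak is $1/a$.*

*(d) Fix the lags and $\alpha>\mu-1$. For all sufficiently small $\delta\ge0$, the explicit controller of Section 6.1 is proper, rational, of order exactly $N$, and stabilizing, and it attains the bound. For $N\ge2$ identical lags and $\alpha=2N-1$, this holds throughout $0\le\delta\le1/4$.*

*(e) Whenever $\alpha>S-1$, some proper rational stabilizing controller attains the bound.*

Parts (a)–(d) comprise Theorems 12, 14, 15, 19, and 21 and Corollary 18 of Tomov (2026). Part (e) is additional.

The proofs of (d) and (e) use two textbook facts.

- A linear Volterra convolution equation of the second kind, with locally integrable kernel and continuous forcing, has a unique continuous solution on $[0,\infty)$ (Gripenberg et al., 1990, Ch. 2).
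- The system $\xi'(t)=M_0\xi(t)+M_1\xi(t-\delta)$ is exponentially stable if every zero of $\det(pI-M_0-M_1\mathrm e^{-\delta p})$ has negative real part (Hale and Verduyn Lunel, 1993, Ch. 7).

## 3. The area balance

Let $g$ be the impulse response of $P$, so that $\int g=1$. The constant command $w=1$ leaves the error $e_0(t)=\int_t^\infty g$. By linearity,

$$
e=e_0-g*v,\qquad \widehat e_0(p)=\frac{1-P(p)}p,\qquad \int e_0=-P'(0)=S. \tag{4}
$$

Since $g$ is bounded and decays exponentially, every admissible command gives an integrable error tending to zero.

*Proof of Theorem 1(a).* Integrating (4) gives $\int e+\int v=S$. Since $|z|=z+2z_-$, it follows that $A_e+A_u=S+2\mathcal N$. Substitute this into

$$
(1+\alpha)\mathcal M_\alpha^2=\alpha(A_e+A_u)^2+(A_e-\alpha A_u)^2
$$

to obtain (2). The right side of (2) is nonnegative. It vanishes exactly when $\mathcal N=0$ and $A_e=\alpha A_u$, and then $A_e+A_u=S$ determines both areas. ∎

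From now on the plant is a positive cascade, so $g\ge0$.

## 4. Monotonicity and the exact attainment condition

The following equivalence appears in Theorem 20 of Tomov (2026). The simplification lies in its first implication.

**Lemma 2 (The permitted command surplus).** *For locally integrable $v\ge0$, the following are equivalent:*

*(i) $y\le1$ at all times;*

*(ii) $\int \mathrm e^tv(t)\,dt\le1$;*

*(iii) $y$ is nondecreasing from zero to one.*

*Proof.* By (4), condition (i) says that $g*v\le e_0$. Multiply by $\mathrm e^{st}$, where $0<s<1$, and integrate. All functions are nonnegative, so Tonelli's theorem gives

$$
\boxed{P(-s)\int \mathrm e^{st}v(t)\,dt\le\frac{P(-s)-1}{s}.} \tag{5}
$$

Since $0<P(-s)<\infty$, the integral is at most $1/s$. Letting $s\uparrow1$ proves (ii).

Assume (ii). The order of the lags does not affect $y$, so pass $w$ through the slowest lag first. Its state solves $x'+x=1+v$ with $x(0)=0$, and therefore

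$$
1-x(t)=\mathrm e^{-t}\Big(1-\int_0^t\mathrm e^sv(s)\,ds\Big)\in[0,\mathrm e^{-t}]. \tag{6}
$$

Thus $x'=1-x+v\ge0$ and $x\to1$. The other lags and the delay convolve $x$ with a probability measure on $[0,\infty)$. This proves (iii), which implies (i). ∎

*Proof of Theorem 1(b) and (c).* An attaining response has $v\ge0$ and $y\le1$. Lemma 2 gives (b), and also

$$
0<U=\int v<\int\mathrm e^tv\,dt\le1 .
$$

The inequality $U<1$ is the same as $\alpha>S-1$.

Conversely, let $a=1-U\in(0,1)$ and $F=(1+p)/(1+ap)$. The step response of $F$ is $w=1+v$ with

$$
v=(1/a-1)\,\mathrm e^{-t/a}\ge0,\qquad \int v=U,\qquad\int\mathrm e^tv\,dt=1 .
$$

Its peak is $1/a$. Lemma 2 gives $e\ge0$, so $A_e=S-U=\alpha U$ and the bound is attained.

To generate this command by feedback, drive a copy of the plant by $w$, call its output $y_m$, and feed $e+y_m$ into $F$. The resulting controller $F/(1-PF)$ is (3), and the output transfer function is $PF$. After time $\delta$, the difference between plant and model states obeys the unforced stable cascade equation, whatever the initial data. This difference and the reference drive the stable filter $F$, which drives the stable plant and model. Hence the loop is internally exponentially stable. ∎

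## 5. One estimate for the signs and for stability

To remove the delay from (3), we perturb the factor $1+ap$. For $a>0$ and a real kernel $K$, put

$$
R(p)=1+ap+p\widehat K(p),\qquad \|K\|_\lambda=\int\mathrm e^{\lambda t}|K(t)|\,dt .
$$

Let $r$ be the continuous solution of the Volterra equation

$$
ar+K*r=f,\qquad f(t)=1-\int_0^tr . \tag{7}
$$

The centered command will be $r-f$. We therefore need the decay rate $-f'/f=r/f$ to stay at least one.

**Lemma 3 (Bounds on the decay rate).** *Suppose that $a>0$, $\lambda>1/a$, and*

$$
\boxed{\lambda\|K_+\|_\lambda\le1-a,\qquad \lambda\|K_-\|_\lambda\le a\lambda-1.} \tag{8}
$$

*Then $0<f\le r<\lambda f$ on $[0,\infty)$.*

*Proof.* The claim holds at zero because $f(0)=1$, $r(0)=1/a$, and $a\le1$. Call $T>0$ *good* if $0<r<\lambda f$ on $[0,T)$. Small $T$ are good by continuity.

If $T$ is good, then $\mathrm e^{\lambda t}f(t)$ increases on $[0,T]$. Hence $f(T)>0$ and

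$$
0<r(T-s)<\lambda\mathrm e^{\lambda s}f(T),\qquad 0<s\le T .
$$

Integrating against $K_+$ and $K_-$ and using (8) gives

$$
-(a\lambda-1)f(T)<(K*r)(T)\le(1-a)f(T).
$$

If $K_-$ vanishes almost everywhere on $(0,T)$, the strict inequality comes from $a\lambda>1$. By (7), we obtain $f(T)\le r(T)<\lambda f(T)$. So the claim holds at $T$, and slightly larger times are good. A finite supremum of good times would itself be good, so every time is good. ∎

**Proposition 4 (From a kernel to a controller).** *Let $a=1-U-\int K$, and suppose that Lemma 3 applies for some $\lambda$. If*

$$
Q(p)=B(p)R(p)-\mathrm e^{-\delta p}
$$

*is rational, then $C=A/Q$ is proper, is stabilizing, and attains the bound. If $Q$ is a polynomial, then $C$ has order exactly $N$.*

*Proof.* Lemma 3 gives $f'\le-f$, so $0<f\le\mathrm e^{-t}$, $0<r\le\lambda\mathrm e^{-t}$, and $\int r=1$. Since $\lambda>1$, we may transform (7) to obtain

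$$
R(p)\,\widehat r(p)=1,\qquad \operatorname{Re}p>-1. \tag{9}
$$

Also $Q/A\to a>0$ as $p\to+\infty$, so $C$ is proper.

*Attainment.* Since $1+PC=BR/Q$, the command has transform $(1+p)/(pR)$. Thus $w=r+1-f$ and $v=r-f\ge0$. The slowest lag has state $1-f\le1$, so $e\ge0$. Integrating (7) gives $\int f=a+\int K=1-U$. Hence $A_u=U$ and $A_e=S-U=\alpha U$, as required.

*Stability.* Write $Q=Q_1/d$ in lowest terms. The polynomial $d$ has no zeros in $\operatorname{Re}p>-1$, because $Q$ is analytic there. Realize $C=Ad/Q_1$ with characteristic polynomial $Q_1$. With all plant and controller states retained, the characteristic determinant is a nonzero constant times

$$
AQ_1(1+PC)=A\,d\,B\,R .
$$

By (9), it has no zeros in $\operatorname{Re}p>-1$.

*Order.* A polynomial $Q$ has degree $N$, since $Q/A\to a$. At a zero $z$ of $B$ we have $Q(z)=-\mathrm e^{-\delta z}\ne0$. Moreover, $\widehat r(-s)$ increases strictly from one on $0\le s<1$, so (9) gives $0\le R(-1)<1$. As $0\le B(-1)\le1$, it follows that $Q(-1)<1-\mathrm e^\delta\le0$. Thus $A$ and $Q$ are coprime. ∎

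We will use the following observation twice.

> **Small kernels.** Fix $U_0\in(0,1)$ and $\lambda>1/(1-U_0)$. All hypotheses of Lemma 3 hold strictly when $K=0$ and $a=1-U_0$. By continuity they hold for $a=1-U-\int K$ whenever $|U-U_0|$ and $\|K\|_\lambda$ are small enough.

## 6. Rational controllers

### 6.1 A kernel that cancels the delay

Define nonnegative functions, independent of $\delta$, by

$$
\varphi_1=1,\qquad \varphi_j(t)=\frac1{\sigma_j}\int_0^t\mathrm e^{(t-s)/\sigma_j}\varphi_{j-1}(s)\,ds\quad(2\le j\le N).
$$

For $j\ge2$ they satisfy $\sigma_j\varphi_j'=\varphi_j+\varphi_{j-1}$ and $\varphi_j(0)=0$. Put $\Phi_j(p)=\int_0^\delta\mathrm e^{-pt}\varphi_j(\delta-t)\,dt$. Integration by parts gives

$$
p\Phi_1=1-\mathrm e^{-\delta p},\qquad (1+\sigma_jp)\Phi_j=\sigma_j\varphi_j(\delta)-\Phi_{j-1}.
$$

Applying these relations in turn shows that $pB\Phi_N$ is a polynomial plus $(-1)^N\mathrm e^{-\delta p}$. Hence the kernel

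$$
\boxed{K_\delta(t)=(-1)^N\varphi_N(\delta-t)\ \ (0\le t\le\delta),\qquad K_\delta(t)=0\ \ (t>\delta)}
$$

has the property that

$$
pB(p)\widehat K_\delta(p)-\mathrm e^{-\delta p}\quad\text{is a polynomial.} \tag{10}
$$

With $K=K_\delta$ and $a=1-U-\int K_\delta$, the function $Q$ is therefore a polynomial. The controller in Theorem 1(d) is $A/Q$.

### 6.2 Small delays and identical lags

*Proof of Theorem 1(d).* As $\delta\downarrow0$, we have $U\to\mu/(1+\alpha)\in(0,1)$. For each fixed $\lambda>0$,

$$
\|K_\delta\|_\lambda\le\mathrm e^{\lambda\delta}\int_0^\delta\varphi_N\to0 .
$$

The small-kernel observation and Proposition 4 prove the first assertion.

Now let all $\sigma_j=1$, $N\ge2$, $\alpha=2N-1$, and $\delta\le1/4$. On $[0,1/4]$, induction gives $\varphi_j(t)\le\mathrm e^t-1\le4t/3\le1$ for $j\ge2$. Hence

$$
\int|K_\delta|\le\frac1{24},\qquad \frac12\le U=\frac{N+\delta}{2N}\le\frac9{16},\qquad \frac{19}{48}\le a\le\frac{13}{24}.
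$$

Take $\lambda=4>1/a$. Then

$$
4\|K_\delta\|_4\le\frac{\mathrm e}6<\frac{11}{24}\le\min\{1-a,\ 4a-1\},
$$

so (8) holds and Proposition 4 applies. ∎

### 6.3 Every feasible delay

For a large delay, $K_\delta$ need not be small. We subtract a sum of exponentials from it.

*Proof of Theorem 1(e).* Here $0<U<1$. Fix $\lambda>1/(1-U)$ and let $G(t)=\sum_{j=1}^nc_j\mathrm e^{-(\lambda+j)t}$ with real $c_j$. The substitution $u=\mathrm e^{-t}$ gives

$$
\|K_\delta-G\|_\lambda=\int_0^1\Big|u^{-\lambda-1}K_\delta(-\log u)-\sum_{j=1}^nc_ju^{j-1}\Big|\,du .
$$

The first function in the integrand is bounded, and polynomials are dense in $L^1(0,1)$. We can therefore choose $G$ so that the small-kernel observation applies to $K=K_\delta-G$. Put $a=1-U-\int K$. By (10), $Q$ is a polynomial minus the rational function $pB\widehat G$. Proposition 4 applies. ∎

This completes the proof of Theorem 1.

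## 7. The parity conditions, controller order, and the PI range

This section recovers two related results of Tomov (2026) and adds a lower bound on controller order. Theorem 1 does not depend on it.

### 7.1 The original controller and its sufficient conditions

Let $N\ge2$ and $K=K_\delta$. Put $c=1+K_\delta(0)$, and let $J(t)=\varphi_N'(\delta-t)\ge0$ on $[0,\delta]$, with $J=0$ afterwards. Then $R=ap+c-(-1)^N\widehat J$, and

$$
Q=B(ap+c)-I,\qquad I=\mathrm e^{-\delta p}+(-1)^NB\widehat J .
$$

The polynomial $I$ has degree less than $N-1$, since $I/B\to0$ as $p\to+\infty$. It agrees with $\mathrm e^{-\delta p}$ at the zeros of $B$, with multiplicity. So $I$ is the Hermite interpolant, and $A/Q$ is Tomov's controller. His Theorem 17 asserts stability and attainment when $0<a<1$ and a condition depending on the parity of $N$ holds.

For odd $N$, the condition is $a\lambda\ge c+\int\mathrm e^{\lambda t}J\,dt$ for some $\lambda>0$. The right side equals $1+\lambda\|K_\delta\|_\lambda$, and $K_\delta\le0$, so this is (8). The requirement $a\lambda>1$ is automatic when $\delta>0$. When $\delta=0$, increase $\lambda$.

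For even $N$, the condition is $\|K_\delta\|_\gamma\le1-a$ with $\gamma=c/a$. Here we use his ratio estimate, which needs no series. Differentiating (7) gives $ar'+cr=J*r$. Thus $\mathrm e^{\gamma t}r$ is nondecreasing as long as $r$ is positive, and hence for all time. Since $K_\delta\ge0$,

$$
0<ar\le f=ar+K_\delta*r\le(a+\|K_\delta\|_\gamma)\,r\le r .
$$

So $0<f\le r\le f/a$. For a compactly supported kernel, these bounds are all that the proof of Proposition 4 needs from Lemma 3.

### 7.2 Cancellation of the slowest pole

**Proposition 5 (Forced cancellation).** *If a proper rational controller attains the bound for a positive cascade, it vanishes at $-1$ to the same order as $A$. In particular, for $N$ identical lags its order is at least $N$.*

*Proof.* Take $x$ from (6) and put $r=x'=1-x+v\ge0$. Then $\int r=1$, and $\widehat r$ converges for $\operatorname{Re}p>-1$ by Lemma 2 and (6). Comparing $p\widehat y=\mathrm e^{-\delta p}\widehat r/B$ with $p\widehat y=PC/(1+PC)$ gives

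$$
\frac{B}{\widehat r}=\mathrm e^{-\delta p}+\frac AC. \tag{11}
$$

This holds for large real $p$, and for all $p>-1$ by analytic continuation. As $p\downarrow-1$, the left side has a limit in $[0,1)$, while $\mathrm e^{-\delta p}\to\mathrm e^\delta\ge1$. So $A/C$ has a finite nonzero limit. ∎

**Corollary 6 (The exact PI range; Tomov, 2026, Theorem 7).** *For $N=1$, a PI controller with positive gains attains the bound if and only if*

$$
\delta\le\min\Big\{\frac1\alpha,\ \frac{\alpha}{\mathrm e(1+\alpha)-\alpha}\Big\}.
$$

*The attaining PI controller is then unique and stabilizing. It equals $(1+p)/(ap)$ with $a=\alpha(1+\delta)/(1+\alpha)$.*

*Proof.* The stated range is $\mathrm e\delta\le\alpha U\le1$. For $N=1$, Section 6.1 gives $K_\delta=-1$ on $[0,\delta]$, $a=\alpha U$, and $Q=ap$. Condition (8) reads $a\le1$ and $\mathrm e^{\lambda\delta}\le a\lambda$. In the stated range it holds with $\lambda=1/\delta$, or with any $\lambda>1/a$ if $\delta=0$. Proposition 4 proves sufficiency.

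Conversely, Proposition 5 shows that an attaining PI controller has the form $(1+p)/(ap)$ with $a>0$. Its command starts at $1/a$ and tends to $A_e/a$. Since $v$ is nonnegative and integrable, $a\le1$ and $a=A_e=\alpha U$.

By (11), $\widehat r=1/(ap+\mathrm e^{-\delta p})$. Suppose $a<\mathrm e\delta$. The denominator is then positive for all real $p$, because $\mathrm e^u\ge\mathrm eu$. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of that transform (Widder, 1941, Ch. II, Theorem 5b). So $\widehat r$ converges, and the formula holds, for every real $p$. Thus $\widehat r(p)\to0$ as $p\to-\infty$, contradicting $\widehat r(p)\ge1$ for $p\le0$. ∎

## 8. Interpretation and scope

The two inequalities in (8) have separate roles. The second keeps the residual $f$ of the slowest lag from falling faster than rate $\lambda$, so that its present value controls its past. The first then keeps the rate at least one, which means that the command stays at or above equilibrium. Corollary 6 shows that these conditions give the exact range for first-order PI control. For other kernels they are only claimed to be sufficient.

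Part (e) gives no upper bound on controller order. Proposition 5 shows that the order in part (d) is the least possible for identical lags under error feedback. It does not settle that question for unequal lags.

All attainment statements concern the nominal plant. Tomov's separate results on filtered PID, output variation, command caps, model errors, quadratic costs, and nonlinear plants are not reproved here.

## 9. Conclusion

For a positive cascade with known delay, the MIACE attainment theorem rests on the area balance and two short estimates. Inequality (5) limits the command surplus and leads to monotonicity and the condition $\alpha>S-1$. Lemma 3 supplies the signal signs and stability at every order. Together they recover the order-$N$ controllers for small delays and show that rational controllers suffice throughout the feasible range.
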